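\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Fi}{\mathbb{F}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Perm}{\mathfrak{S}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}
\title{Equivalence of Polyadic Decompositions of Matrix Multiplication Tensors in Quasi-Polynomial Time}
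\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two polyadic decompositions of a matrix multiplication tensor are equivalent when they differ by a permutation of the terms, a scaling and a change of bases.
We decide equivalence of decompositions with $F$ terms and input length $L$ in deterministic time $L^{O(1)}F^{O(\log^2F)}$.
This holds over $\Rb$ and $\Cb$, for entries given exactly in a number field, and over all finite fields.
No structural assumption on the decompositions is needed.
The previous algorithm over $\Rb$ requires a connectivity assumption, and its worst-case bound contains a factor $F!$.
Over $\Rb$ and over each fixed finite field, we show that the problem is polynomial-time equivalent to graph isomorphism, even for decompositions of minimal length.
Our main tool is an $F\times F\times F$ array of traces that determines a decomposition up to a change of bases.
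We also prove that a real or complex decomposition is equivalent to one with integer entries if and only if this array can be scaled to an integer array.
This answers a question of Moran, Schwartz and Yuan.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec-intro}

Strassen's algorithm \cite{Str69} computes the product of two $2\times2$ matrices with seven multiplications.
Algorithms of this kind correspond to polyadic decompositions of a matrix multiplication tensor, that is, to ways of writing it as a sum of $F$ rank-$1$ terms.
The smaller $F$ is, the faster is the resulting recursive algorithm \cite[Chapter~15]{BCS}.

From one decomposition many others are obtained by reordering the terms, rescaling their factors and changing bases.
De Groote \cite{deGa,deGb} studied these transformations and proved that all seven-term decompositions for $2\times2$ matrices are equivalent under them.
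For $3\times3$ matrices and $23$ terms there are infinitely many classes \cite{JM}, and computer searches have produced tens of thousands of inequivalent examples \cite{HKS,Per}.
One therefore needs a way to tell whether two decompositions are equivalent.

Berger, Absil, De Lathauwer, Jungers and Van Barel \cite{BADJV} gave such an algorithm over $\Rb$.
It assumes that one of the three families of factors has \emph{clustering number one}, which means that it does not lie in the union of two complementary proper subspaces.
The algorithm backtracks over the permutations of the terms.
It is fast on the reported samples, but its worst-case bound for $m\times p$ by $p\times n$ multiplication is $O(F!\,[F\max\{mp,pn,nm\}]^3)$.
Over finite fields, Heule, Kauers and Seidl \cite{HKS} gave an equivalence test, and Kauers and Moosbauer \cite{KM} gave a normal form.
Both rely on a search through the transformation group.
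To our knowledge, no quasi-polynomial bound has been proved over any field.

In this paper we remove the assumption and replace the factor $F!$ by $F^{O(\log^2F)}$ (Theorem~\ref{thm-main}).
The result holds over $\Rb$ and $\Cb$, for entries given exactly in a number field, and over every finite field $\Fi_q$, with polynomial dependence on $\log q$.
Over $\Rb$ and over each fixed finite field, we reduce the problem in polynomial time to a single instance of graph isomorphism.
We also give a reduction in the opposite direction (Theorem~\ref{thm-hard}).
Its instances can be taken of minimal length and with clustering number one, or square and with exponent arbitrarily close to the exponent of matrix multiplication.
Over $\Rb$ and fixed finite fields, a polynomial-time equivalence test thus exists if and only if one exists for graph isomorphism.

The starting point is to multiply factors taken from three \emph{different} terms.
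The traces of these products form an array, which we show to be a complete invariant for changes of bases.
This rests on de Groote's description of the isotropy group \cite{deGa}.
The diagonal of the array is the signature of Tichavsk\'y \cite{Tic}, and consists of the traces of the matrices used in \cite{BADJV}.
We then remove the scalings with the help of several known ideas: logarithmic least-squares scaling \cite{CR}, monomial invariants of torus actions \cite{BDMWW}, and McKay's encoding of signs in a graph \cite{McK} (see also \cite{OV}).
Projection matrices were used in a similar spirit in \cite{BOS} to reduce a case of code equivalence to graph isomorphism.
The running time comes from Babai's algorithm \cite{Bab16}.

The same array tells when a decomposition can be made integral.
Necessary conditions for this were given in \cite{BADJV,Tic,MSY}, and Moran, Schwartz and Yuan \cite[Section~5]{MSY} asked for a necessary and sufficient one.
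We provide it for all real and complex decompositions (Theorem~\ref{thm-int} and Corollary~\ref{cor-int}).
The criterion extends to $\Zb[1/\ell]$, $\ell$ prime, for real decompositions, and to every subring of $\Qb$ when some factor has rank one.

Section~\ref{sec-preli} fixes the notation and lists the algorithms that we use.
Section~\ref{sec-invar} introduces the array of traces.
The equivalence test is given in Section~\ref{sec-equiv}, the integrality criterion in Section~\ref{sec-discrete}, and the hard instances in Section~\ref{sec-hard}.

\section{Preliminaries}\label{sec-preli}

\subsection{Matrix multiplication tensors and polyadic decompositions}

Let $\Fi$ be a field and $[F]=\{1,\ldots,F\}$.
The tensor $\Phi_{m,p,n}$ is the bilinear map $(A,B)\mapsto AB$ on $\Fi^{m\times p}\times\Fi^{p\times n}$.
As in \cite{BADJV}, an \emph{$F$-term polyadic decomposition} ($F$-PD) of $\Phi_{m,p,n}$ is a family $\Dc=(U_r,V_r,W_r)_{r\in[F]}$ of \emph{factors} $U_r\in\Fi^{p\times m}$, $V_r\in\Fi^{n\times p}$, $W_r\in\Fi^{m\times n}$ such that
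\begin{equation}\label{eq-PD}
AB=\sum_{k=1}^F\tr(U_kA)\,\tr(V_kB)\,W_k\qquad\text{for all }A,B.
\end{equation}
The $U_r$ span $\Fi^{p\times m}$, because a matrix $A$ with $\tr(U_rA)=0$ for all $r$ satisfies $AB=0$ for all $B$.
In the same way the $V_r$ span $\Fi^{n\times p}$.
The $W_r$ span $\Fi^{m\times n}$ because the products $AB$ do.

\subsection{Input model and algorithmic tools}

When $\Fi=\Rb$ or $\Cb$, the input consists of a number field $K=\Qb(\xi)\subset\Fi$ and of decompositions with entries in $K$.
The field is given by the minimal polynomial of $\xi$ and an approximation isolating $\xi$.
Transformations may have arbitrary entries in $\Fi$.
A finite field is given by its characteristic and an irreducible polynomial.
We write $L$ for the bit length of the input.

Smith normal forms, and hence linear systems over $\Zb$ and $\Zb/d$, can be computed and solved in polynomial time \cite{KB}.
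We use two further results.

\begin{theorem}[Babai \cite{Bab16}; exponent by Helfgott \cite{Hel}]\label{thm-babai}
Let generators of a permutation group $G$ on a set $\Omega$ be given, with two colorings $x,x'$ of $\Omega$.
The set $\{g\in G:x\circ g=x'\}$ is empty or a coset of a subgroup.
It can be computed, as a representative and generators, in deterministic time $\exp(O(\log^3|\Omega|))$ times a polynomial in the input length.
\end{theorem}

This problem is called \emph{string isomorphism}.
It contains isomorphism of vertex-colored graphs, which is polynomial-time equivalent to graph isomorphism.

\begin{theorem}[Ge \cite{Ge}; see also \cite{LS}]\label{thm-ge}
Given a number field $K$ and $c_1,\ldots,c_k\in K^*$, a basis of the lattice $\{z\in\Zb^k:\prod_ic_i^{z_i}=1\}$ can be computed in deterministic polynomial time.
\end{theorem}

In particular, equality of two power products with exponents written in binary can be tested in polynomial time.

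\section{Invariance transformations and the trace array}\label{sec-invar}

The following operations map an $F$-PD to an $F$-PD of the same tensor \cite{deGa,BADJV}.
\begin{itemize}
\item A \emph{permutation} $\sigma\in\Perm_F$ replaces the $r$th term by the $\sigma(r)$th.
\item A \emph{scaling} replaces it by $(\lambda_rU_r,\mu_rV_r,\nu_rW_r)$, where $\lambda_r\mu_r\nu_r=1$.
\item A \emph{trace transformation}, or change of bases, replaces it by
\[
(Q^{-1}U_rP,\;R^{-1}V_rQ,\;P^{-1}W_rR),
\]
where $P,Q,R$ are invertible and do not depend on $r$.
\end{itemize}
Two $F$-PDs are \emph{equivalent} if a sequence of these operations over $\Fi$ maps one to the other.

\begin{definition}
The \emph{trace array} of $\Dc$ is the map $T:[F]^3\to\Fi$ given by
\[
T(r,s,t)=\tr(W_tV_sU_r).
\]
A \emph{scaling} of $T$ is an array $\lambda_r\mu_s\nu_t\,T(r,s,t)$ with $\lambda_r\mu_r\nu_r=1$ for all $r$.
\end{definition}

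A permutation acts on $e=(r,s,t)$ by $\sigma e=(\sigma r,\sigma s,\sigma t)$.
For a function $u$ on triples we write $u^\sigma(e)=u(\sigma e)$.
Throughout, $T'$ denotes the trace array of a second $F$-PD $\Dc'=(U'_r,V'_r,W'_r)_r$ of the same tensor.

\begin{theorem}\label{thm-complete}
Let $\Fi$ be any field.
\begin{itemize}
\item[(a)] A trace transformation maps $\Dc$ to $\Dc'$ if and only if $T=T'$.
In that case the linear system
\begin{equation}\label{eq-PQR}
QU'_r=U_rP,\qquad RV'_r=V_rQ,\qquad PW'_r=W_rR\qquad(r\in[F])
\end{equation}
has a one-dimensional solution space, and each nonzero solution is such a transformation.
\item[(b)] $\Dc$ and $\Dc'$ are equivalent if and only if $T'$ is a scaling of $T^\sigma$ for some $\sigma\in\Perm_F$.
\end{itemize}
\end{theorem}

\begin{proof}
A trace transformation conjugates $W_tV_sU_r$ by $P$, so it preserves $T$.

Conversely, suppose that $T=T'$.
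The trilinear form $\tau(U,V,W)=\tr(WVU)$ is nondegenerate in each argument, and the three families of factors span their spaces.
Hence $\sum_ra_rU_r=0$ if and only if $\sum_ra_rT(r,s,t)=0$ for all $s,t$.
The $U_r$ and the $U'_r$ therefore satisfy the same linear relations, and there is a linear bijection $\alpha$ with $\alpha(U_r)=U'_r$.
Define $\beta$ and $\gamma$ likewise from the $V_r$ and the $W_r$.
By trilinearity,
\begin{equation}\label{eq-iso}
\tau(\alpha U,\beta V,\gamma W)=\tau(U,V,W)\qquad\text{for all }U,V,W.
\end{equation}

That such a triple of maps is a change of bases is due to de Groote \cite{deGa}.
We include a short proof.
Consider the pairs $(f,g)$ of linear maps with $\tau(fU,V,W)=\tau(U,gV,W)$ identically, that is, with $Vf(U)=g(V)U$.
Taking for $V$ the matrix units supported in the first row shows that $f(U)=XU$ for some $X\in\Fi^{p\times p}$.
It follows that $g(V)=VX$.
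Conversely, every $X$ gives such a pair.
By \eqref{eq-iso}, the set of these pairs is stable under $(f,g)\mapsto(\alpha f\alpha^{-1},\beta g\beta^{-1})$.
So there is an algebra automorphism $\theta$ of $\Fi^{p\times p}$ with
\[
\alpha(XU)=\theta(X)\alpha(U),\qquad\beta(VX)=\beta(V)\theta(X).
\]
By the Skolem--Noether theorem, $\theta(X)=Q^{-1}XQ$ for an invertible $Q$.
The bijection $U\mapsto Q\alpha(U)$ commutes with all left multiplications, so it equals $U\mapsto UP$ for an invertible $P$.
Similarly, $\beta(V)Q^{-1}=R^{-1}V$ for an invertible $R$.
Now \eqref{eq-iso} reads $\tr(P\gamma(W)R^{-1}VU)=\tr(WVU)$, which gives $\gamma(W)=P^{-1}WR$.

Let $(P_1,Q_1,R_1)$ be any solution of \eqref{eq-PQR}.
Then $(Q_1Q^{-1})U=U(P_1P^{-1})$ and $(R_1R^{-1})V=V(Q_1Q^{-1})$ for all $U$ and $V$.
This forces the three quotients to be scalar matrices with the same scalar, and proves (a).

Permutations and scalings act on the trace array as they act on the decomposition.
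Any composition of them is a permutation followed by a scaling.
Thus (b) follows from (a).
\end{proof}

Scalings preserve the support $E\subseteq[F]^3$ of $T$.
Let $S_E$ be the integer matrix of the map
\[
\Zb^F\times\Zb^F\to\Zb^E,\qquad(x,y)\mapsto(x_r+y_s-x_t-y_t)_{(r,s,t)\in E}.
\]
Written multiplicatively, this map sends $(\lambda,\mu)$ to the vector $(\lambda_r\mu_s\nu_t)_{(r,s,t)\in E}$ with $\nu_t=(\lambda_t\mu_t)^{-1}$.
We call such a vector a \emph{scaling vector}.
Let $H_E\subseteq\Rb^E$ be the real column space of $S_E$, and put
\[
\Lambda_E=\{z\in\Zb^E:S_E^\top z=0\}.
\]
The lattice $\Lambda_E$ is a direct summand of $\Zb^E$.
The map $u\mapsto u^\sigma$ sends the image of $S_E$ onto the image of $S_{\sigma^{-1}E}$.
We write $c^z=\prod_ec(e)^{z(e)}$.

\begin{lemma}\label{lem-torus}
Let $D=\Cb^*$ or $\Rb_{>0}$ and $Z=\Lambda_E$, or let $D=\Fi_q^*$ and $Z=\{z\in\Zb^E:S_E^\top z\equiv0\pmod{q-1}\}$.
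A vector $c\in D^E$ is a scaling vector with $\lambda,\mu\in D^F$ if and only if $c^z=1$ for all $z\in Z$.
\end{lemma}

\begin{proof}
The condition is clearly necessary.
In the first case, it says that the homomorphism $z\mapsto c^z$ factors through $S_E^\top\Zb^E\subseteq\Zb^{2F}$.
As $D$ is divisible, the induced homomorphism extends to $\Zb^{2F}$, and the extension gives $(\lambda,\mu)$.
In the second case, identify $D$ with $\Zb/(q-1)$ and use that every subgroup of $(\Zb/(q-1))^E$ equals its double annihilator.
\end{proof}

\section{An algorithm for checking equivalence}\label{sec-equiv}

By Theorem~\ref{thm-complete}, it remains to compare two arrays up to permutation and scaling.
Over $\Rb$, we first reduce the scalings to signs and then encode the problem in a graph.
Over $\Cb$ and over large finite fields, we use a sequence of string isomorphism tests.

\subsection{Removing the positive scalings}

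Let $\Fi=\Rb$, and let $\Pi_E$ be the orthogonal projection of $\Rb^E$ onto $H_E^\perp$.
Regard $\log|T|$ as a vector in $\Rb^E$.
The \emph{balanced array} $\widehat T$ vanishes outside $E$ and is given on $E$ by
\[
\widehat T(e)=\sgn T(e)\cdot\exp\big((\Pi_E\log|T|)(e)\big).
\]

\begin{lemma}\label{lem-balance}
$T'$ is a real scaling of $T^\sigma$ if and only if $\widehat{T'}$ is a scaling of $(\widehat T)^\sigma$ with all $\lambda_r,\mu_r,\nu_r\in\{\pm1\}$.
\end{lemma}

\begin{proof}
Since $\log|\widehat T|-\log|T|\in H_E$, the array $\widehat T$ is a scaling of $T$.
The same holds for $T'$, which gives the ``if'' part.

For the converse, note that $u\mapsto u^\sigma$ is an isometry mapping $H_E$ onto $H_{\sigma^{-1}E}$.
So balancing commutes with permutations.
A real scaling is the product of a scaling by signs and a positive scaling.
The former commutes with balancing.
The latter adds an element of $H_E$ to $\log|T|$, and so leaves $\widehat T$ unchanged.
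\end{proof}

\subsection{Computation of the permutation by graph isomorphism}

Let $\Sigma$ be a finite subgroup of $\Fi^*$, and let $X:[F]^3\to\Fi$ be an array.
We define a vertex-colored graph $\mathsf G(X,\Sigma)$.
It contains three copies of the set $[F]\times\Sigma$, colored $1$, $2$ and $3$.
For each choice of vertices $(r,a)$, $(s,b)$, $(t,c)$ in the first, second and third copy, it contains one more vertex, adjacent to these three and colored by the pair
\[
\big(abc\,X(r,s,t),\;abc\,\delta_{rst}\big).
\]
Here $\delta_{rst}=1$ if $r=s=t$, and $\delta_{rst}=0$ otherwise.

\begin{lemma}\label{lem-graph}
The graphs $\mathsf G(X',\Sigma)$ and $\mathsf G(X,\Sigma)$ are isomorphic if and only if, for some $\sigma$, the array $X'$ is a scaling of $X^\sigma$ with all $\lambda_r,\mu_r,\nu_r\in\Sigma$.
The permutation and the scaling can be read off from any isomorphism.
\end{lemma}

\begin{proof}
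An isomorphism from $\mathsf G(X',\Sigma)$ to $\mathsf G(X,\Sigma)$ amounts to three bijections $\phi_1,\phi_2,\phi_3$ of $[F]\times\Sigma$ that preserve the colors of the triples.

The second component of a color is nonzero exactly when $r=s=t$.
Hence the first coordinates of $\phi_1(r,a)$, $\phi_2(r,b)$ and $\phi_3(r,c)$ agree for all $a,b,c$.
Their common value $\sigma(r)$ defines a permutation.
Fix $r$, and call the second coordinates $f(a)$, $g(b)$, $h(c)$.
Then $f(a)g(b)h(c)=abc$.
With $\lambda_r=f(1)$, $\mu_r=g(1)$, $\nu_r=h(1)$, this gives $\lambda_r\mu_r\nu_r=1$ and
\[
\phi_1(r,a)=(\sigma r,\lambda_ra),\quad\phi_2(r,b)=(\sigma r,\mu_rb),\quad\phi_3(r,c)=(\sigma r,\nu_rc).
\]
Conversely, all maps of this form preserve the second component.
They preserve the first one if and only if $X'(r,s,t)=\lambda_r\mu_s\nu_tX(\sigma r,\sigma s,\sigma t)$ for all $r,s,t$.
\end{proof}

\subsection{Complex numbers and large finite fields}

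Over $\Cb$ and over large finite fields there are too many scalars to list them in a graph.
The next lemma avoids doing so.
In it, all abelian groups are written additively.

\begin{lemma}\label{lem-transport}
Let $G\leq\Perm_F$ preserve a set $E\subseteq[F]^3$ and a lattice $Z\subseteq\Zb^E$, where $G$ and $Z$ are given by generators.
Let $D$ be $\Zb^a\times\Zb/d$ or $\Fi_q^*$, and let $w,w'\in D^E$.
Then the set
\begin{equation}\label{eq-transport}
\{\sigma\in G:\;z\cdot w^\sigma=z\cdot w'\text{ for all }z\in Z\}
\end{equation}
can be computed in deterministic time $F^{O(\log^2F)}$ times a polynomial in $F$ and the input length.
\end{lemma}

\begin{proof}
The set \eqref{eq-transport} is empty or a coset $G_1\sigma_0$, where $G_1$ is the set obtained for $w'=w$.
Conditions of this kind can be imposed one after another: once $G_1\sigma_0$ is known, replace $G$ by $G_1$ and $w'$ by $(w')^{\sigma_0^{-1}}$.
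So we may treat the direct factors of $D$ separately.
Trial division and the Chinese remainder theorem split a cyclic group of known order into two factors as in Cases~2 and~3 below.
In each call to Theorem~\ref{thm-babai}, we adjoin a uniformly colored copy of $[F]$ to the domain, so that $\sigma$ can be read off.

\emph{Case 1: $D=\Zb^a$.}
The orthogonal projection $\Pi$ onto the real span of $Z$ is a rational matrix commuting with $G$.
Apply it to each of the $a$ components.
The condition becomes $(\Pi w)^\sigma=\Pi w'$, which is a string isomorphism problem on $E$.

In the two remaining cases $D$ is cyclic, and $d$ denotes its order.
Put
\[
\Mc=(\Zb/d)^E,\qquad C=\{c\in\Mc:z\cdot c=0\text{ for all }z\in Z\}.
\]
The subgroup $C$ is $G$-invariant.
Under any isomorphism $D\cong\Zb/d$, the condition in \eqref{eq-transport} reads $w^\sigma-w'\in C$.

\emph{Case 2: $d$ is coprime to $F!$.}
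By solving linear congruences, compute generators $B_1,\ldots,B_k$ of the additive group of endomorphisms of $\Mc$ that commute with $G$ and vanish on $C$.
We claim that $\bigcap_i\ker B_i=C$.

To prove the claim, we may assume that $d=\ell^j$ for a prime $\ell$, which does not divide $|G|$.
Let $0\neq x\in\Mc/C$, and let $Y$ be the $G$-submodule generated by $x$.
It has a simple quotient, in which the image of $x$ is nonzero.
This quotient is a composition factor of $\Mc$, and hence of $\ell^{j-1}\Mc\cong\Fi_\ell^E$.
The latter module is semisimple by Maschke's theorem.
So there is a $G$-homomorphism $\phi:Y\to\Mc$ with $\phi(x)\neq0$.
Since $\Zb/d$ is injective as a module over itself, $\phi$ extends to an additive map $\Mc/C\to\Mc$.
Averaging over $G$ makes the extension equivariant and does not change it on $Y$.
Composing it with $\Mc\to\Mc/C$ gives an integer combination of the $B_i$ that is nonzero on the preimages of $x$.
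This proves the claim.

The condition is therefore $(B_iw)^\sigma=B_iw'$ for all $i$.
The vectors $B_iw,B_iw'\in D^E$ are computed by group operations alone, without discrete logarithms.
We again have a string isomorphism problem on $E$.

\emph{Case 3: all prime factors of $d$ are at most $F$.}
Replace $D$ by the subgroup generated by the entries of $w$ and $w'$, and update $d$, $\Mc$ and $C$.
To get a generator, add up, over the primes $\ell\mid d$, an $\ell$-primary component of maximal order among those of the entries.
Discrete logarithms take time polynomial in $F$ and the input length \cite{PH}.
So we may assume that $D=\Zb/d$.

Choose divisors $1=d_0\mid d_1\mid\cdots\mid d_k=d$ with prime ratios.
We impose the conditions $w^\sigma-w'\in C+d_i\Mc$ in turn.
After step $i$, the group $G$ fixes the class $w+C+d_i\Mc$, and $w'$ lies in this class.
Adding an element of $C$ to $w'$ does not change the problem, so we may assume that $w'\equiv w\pmod{d_i}$.

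Let $\widetilde G$ consist of the pairs $(\sigma,c)\in G\times C$ with $w^\sigma+c\equiv w\pmod{d_i}$.
It is a group under the composition of the affine maps $u\mapsto u^\sigma+c$.
It projects onto $G$ with kernel $C\cap d_i\Mc$.
Generators of this kernel, and one lift of each generator of $G$, are found by solving linear congruences, and together they generate $\widetilde G$.
The group $\widetilde G$ acts on
\[
\Omega=\{(e,y):e\in E,\ y\in\Zb/d_{i+1},\ y\equiv w(e)\ (\mathrm{mod}\ d_i)\}
\]
by $(\sigma e,y)\mapsto(e,y+c(e))$, and $|\Omega|\leq F^4$.
Modulo $d_{i+1}$, the graphs of the functions $w$ and $w'$ are subsets of $\Omega$.
The pair $(\sigma,c)$ maps the first subset to the second if and only if
\[
w^\sigma+c\equiv w'\pmod{d_{i+1}}.
\]
Every pair in $G\times C$ that satisfies this congruence lies in $\widetilde G$.
One string isomorphism computation on $\Omega$, followed by projection to $G$, thus performs step $i+1$.
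There are at most $\log_2d$ steps.

In all three cases the domains have at most $F^4+F$ points, so each call has the stated cost.
\end{proof}

\subsection{The complete algorithm}

\begin{theorem}\label{thm-main}
Let $\Fi$ be $\Rb$, $\Cb$ or a finite field, with input as in Section~\ref{sec-preli}.
\begin{itemize}
\item[(a)] Equivalence of two arbitrary $F$-PDs of $\Phi_{m,p,n}$ can be decided in deterministic time $L^{O(1)}F^{O(\log^2F)}$.
If they are equivalent, the algorithm returns the permutation of an equivalence.
\item[(b)] For $\Fi=\Rb$, the problem reduces in polynomial time to one isomorphism test between colored graphs with $8F^3+6F$ vertices.
For each fixed finite field, the same holds with $O(F^3)$ vertices.
\end{itemize}
\end{theorem}

\begin{proof}
Compute $T$ and $T'$ and their supports $E$ and $E'$.

Let $\Fi=\Rb$.
By Theorem~\ref{thm-complete} and Lemmas~\ref{lem-balance} and~\ref{lem-graph}, the decompositions are equivalent if and only if
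\[
\mathsf G(\widehat T,\{\pm1\})\cong\mathsf G(\widehat{T'},\{\pm1\}).
\]
To build these graphs, we only need to know which colors are equal.
The matrices $\Pi_E$ and $\Pi_{E'}$ are rational and can be computed in polynomial time.
Let $N$ be their least common denominator, which has polynomial bit length.
For $e\in E$,
\begin{equation}\label{eq-power}
|\widehat T(e)|^N=\prod_{f\in E}|T(f)|^{N\Pi_E(e,f)},
\end{equation}
and similarly for $T'$.
These are power products of elements of $K$, so Theorem~\ref{thm-ge} tests their equality in polynomial time.
The sign of $\widehat T(e)$ is that of $T(e)$.
This proves (b) over $\Rb$, and (a) follows from Theorem~\ref{thm-babai}.
For a fixed finite field, (b) follows from Lemma~\ref{lem-graph} applied to $T$, $T'$ and $\Sigma=\Fi^*$.

Now let $\Fi=\Cb$ or $\Fi_q$.
Apply Theorem~\ref{thm-babai} to $\Perm_F$ acting on $[F]^3$, colored by the two supports.
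If no permutation matches the supports, the decompositions are inequivalent.
Otherwise, permute $\Dc'$ so that $E'=E$.
The same call gives the stabilizer $G$ of $E$ in $\Perm_F$.
The lattice $Z$ of Lemma~\ref{lem-torus} is $G$-invariant.
By that lemma and Theorem~\ref{thm-complete}, the decompositions are equivalent if and only if some $\sigma\in G$ satisfies $(T^\sigma)^z=(T')^z$ for all $z\in Z$.

Over $\Fi_q$, this is decided by Lemma~\ref{lem-transport} with $D=\Fi_q^*$.
Over $\Cb$, the nonzero entries of $T$ and $T'$ generate a subgroup of $K^*$, whose torsion part is cyclic.
Theorem~\ref{thm-ge} and a Smith normal form identify this subgroup with $\Zb^a\times\Zb/d$ and give the coordinates of the entries.
Lemma~\ref{lem-transport} then applies.
\end{proof}

\begin{remark}
Once $\sigma$ is known, the scaling solves the binomial equations $\lambda_r\mu_s\nu_t=T'(e)/T^\sigma(e)$, where $e=(r,s,t)$ runs over the support of $T'$.
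The Smith normal form turns this into the extraction of roots in $\Fi$, which is not included in the time bound.
The matrices $P,Q,R$ are then given by any nonzero solution of \eqref{eq-PQR}.
If cyclic shifts and transposition of the factors are also admitted, as in \cite{KM}, at most six runs of the algorithm are needed.
\end{remark}

\begin{remark}
By repeated squaring in \eqref{eq-power}, the reduction in (b) also works for arbitrary real entries if arithmetic operations and comparisons have unit cost.
Any faster algorithm for graph isomorphism carries over through (b).
Recent preprints announce the bounds $v^{O(\log v)}$ \cite{HJ} and $v^{o(\log v)}$ \cite{GI1,GI2} for graphs with $v$ vertices.
None of our results depends on them.
\end{remark}

\section{Trace arrays and discretizable decompositions}\label{sec-discrete}

In this section $\Fi=\Rb$ or $\Cb$, the entries of $\Dc$ are arbitrary, and $\Rc$ is a subring of $\Qb$.
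If all factors have entries in $\Rc$, then so does $T$.
We prove a converse.
Passing from integral traces to an invariant lattice is a classical technique.
The particular feature here is that, thanks to \eqref{eq-PD}, traces of products of only three factors suffice, and the resulting order is self-dual.
We refer to \cite{Rei} for orders and central simple algebras.

A \emph{lattice} in an $\Fi$-vector space will mean the $\Rc$-span of a basis.
Since $\Rc$ is a principal ideal domain, we have the following test.
\begin{itemize}
\item[($*$)] An $\Rc$-submodule that spans the space, and is sent into a lattice by an injective linear map, is a lattice.
\end{itemize}
Let $\Wc$ be the $\Rc$-span of the $W_t$, let $\Nc$ be the $\Rc$-span of the products $W_tV_sU_r$, and put
\[
\Oc=\{X\in\Fi^{m\times m}:X\Wc\subseteq\Wc\},\qquad\Ac=\Qb\Oc.
\]

\begin{lemma}\label{lem-order}
Suppose that $T$ has entries in $\Rc$.
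Then $\Ac$ is a central simple $\Qb$-algebra with $\Ac\otimes_\Qb\Fi=\Fi^{m\times m}$.
The ring $\Oc$ is an $\Rc$-order in $\Ac$, it contains $\Nc$, and
\begin{equation}\label{eq-selfdual}
\Oc=\{X\in\Ac:\tr(X\Oc)\subseteq\Rc\}.
\end{equation}
\end{lemma}

\begin{proof}
We need two identities.
First, \eqref{eq-PD} with $A=XW_tV_s$ and $B=U_rW_{t'}$ gives, for every $X\in\Fi^{m\times m}$,
\begin{equation}\label{eq-idA}
XW_tV_sU_rW_{t'}=\sum_k\tr(XW_tV_sU_k)\,T(r,k,t')\,W_k.
\end{equation}
Second, take $A=xy^\top$ in \eqref{eq-PD} and apply both sides to a vector $z$.
This gives $(y^\top Bz)\,x=\sum_k\tr(V_kB)\,W_k\,zy^\top U_k\,x$.
By linearity in $zy^\top$, we get $\tr(BY)I_m=\sum_k\tr(V_kB)\,W_kYU_k$ for all $Y\in\Fi^{n\times p}$.
With $B=U_rW_t$ and $Y=V_s$, this becomes
\begin{equation}\label{eq-idB}
T(r,s,t)\,I_m=\sum_kT(r,k,t)\,W_kV_sU_k.
\end{equation}

The module $\Wc$ is a lattice, by ($*$) applied to $W\mapsto(\tr(WV_sU_r))_{r,s}$.
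Identity \eqref{eq-idA} with $X=I_m$ shows that $\Nc\subseteq\Oc$, so $\Oc$ spans $\Fi^{m\times m}$.
Thus $\Oc$ is a lattice, by ($*$) applied to $X\mapsto(XW_t)_t$.
It follows that $\Ac\otimes_\Qb\Fi=\Fi^{m\times m}$.
So $\Ac$ is central simple, and its reduced trace is the matrix trace.
As $\Oc$ is an order, $\tr(\Oc)\subseteq\Rc$.
This gives the inclusion ``$\subseteq$'' in \eqref{eq-selfdual}.

Let $g\neq0$ generate the ideal of $\Rc$ spanned by the entries of $T$.
Identity \eqref{eq-idA} with $X=I_m$ shows that $g^{-2}\Nc\subseteq\Oc$.
Taking traces, we find that $g^2$ divides all entries of $T$.
Hence $g^2$ divides $g$, and $g$ is a unit.
By \eqref{eq-idB}, $I_m\in\Nc$.

Finally, let $\tr(X\Oc)\subseteq\Rc$.
Then all coefficients on the right of \eqref{eq-idA} lie in $\Rc$, so $X\Nc\Wc\subseteq\Wc$.
Since $I_m\in\Nc$, we conclude that $X\in\Oc$.
\end{proof}

\begin{theorem}\label{thm-int}
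Let $\Fi=\Rb$ or $\Cb$, and assume one of the following:
\begin{itemize}
\item[(i)] $\Rc=\Zb$;
\item[(ii)] $\Fi=\Rb$ and $\Rc=\Zb[1/\ell]$ for a prime $\ell$;
\item[(iii)] $\Rc$ is any subring of $\Qb$, and some factor of $\Dc$ has rank one.
\end{itemize}
Then a trace transformation maps $\Dc$ to a decomposition with entries in $\Rc$ if and only if $T$ has entries in $\Rc$.
Consequently, $\Dc$ is equivalent to a decomposition with entries in $\Rc$ if and only if some scaling of $T$ has entries in $\Rc$.
\end{theorem}

\begin{proof}
Only the ``if'' part of the first assertion needs proof.
We first show that $\Ac\cong\Qb^{m\times m}$.

Let $v$ be a prime that is not invertible in $\Rc$.
Write $\Ac\otimes\Qb_v\cong\mathbb D^{k\times k}$ for a division algebra $\mathbb D$, with valuation ring $\Oc_{\mathbb D}$ and uniformizer $\pi$.
By \eqref{eq-selfdual}, the order $\Oc\otimes_\Rc\Zb_v$ is self-dual for the reduced trace.
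After a conjugation, it lies in the maximal order $\Oc_{\mathbb D}^{k\times k}$.
Suppose that $\mathbb D\neq\Qb_v$, and normalize the valuation so that $v$ has valuation $1$.
Then the elements of $\pi^{-1}\Oc_{\mathbb D}$ have valuation greater than $-1$, and so their reduced traces lie in $\Zb_v$.
Thus $\pi^{-1}I_k$ belongs to the dual of $\Oc\otimes_\Rc\Zb_v$ but not to the order itself, a contradiction.
Therefore $\Ac$ splits at $v$.
If $\Fi=\Rb$, it also splits at the real place.

In cases (i) and (ii), $\Ac$ thus splits at all places of $\Qb$ except possibly one.
By the Albert--Brauer--Hasse--Noether theorem and reciprocity \cite[Section~32]{Rei}, the local invariants of a central simple $\Qb$-algebra sum to zero, and the algebra is split if they all vanish.
Hence $\Ac\cong\Qb^{m\times m}$.
In case (iii), the factor of rank one occurs in some nonzero product $X=W_tV_sU_r$, which then has rank one.
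The left ideal $\Ac X$ has dimension $m$ over $\Qb$, and the action of $\Ac$ on it gives $\Ac\cong\Qb^{m\times m}$.

By the Skolem--Noether theorem, $\Ac=P_0\Qb^{m\times m}P_0^{-1}$ for an invertible $P_0$ over $\Fi$.
The module $\Lc_1$ generated by $\Oc P_0\Rc^m$ is finitely generated, contains $P_0\Rc^m$, and lies in $P_0\Qb^m$.
So it is an $\Oc$-stable lattice in $\Fi^m$.
Put
\[
\Lc_2=\sum_rU_r\Lc_1\subseteq\Fi^p,\qquad\Lc_3=\sum_sV_s\Lc_2\subseteq\Fi^n.
\]
Since $\Nc\subseteq\Oc$, we have $W_t\Lc_3\subseteq\Lc_1$ for all $t$.
The modules $\Lc_2$ and $\Lc_3$ span $\Fi^p$ and $\Fi^n$.
They are lattices, by ($*$) applied to $y\mapsto(W_tV_sy)_{s,t}$ and $z\mapsto(W_tz)_t$.
Let the columns of $P$, $Q$, $R$ be bases of $\Lc_1$, $\Lc_2$, $\Lc_3$.
Then $Q^{-1}U_rP$, $R^{-1}V_rQ$ and $P^{-1}W_rR$ have entries in $\Rc$.
\end{proof}

The search over scalings can be replaced by finitely many arithmetic conditions.
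Let $z_1,\ldots,z_k$ be a basis of $\Lambda_E$, and put $J_j=T^{z_j}$.
We write $\operatorname{ord}_v$ for the $v$-adic valuation.

\begin{corollary}\label{cor-int}
Under the hypotheses of Theorem~\ref{thm-int}, $\Dc$ is equivalent to a decomposition with entries in $\Rc$ if and only if
\begin{itemize}
\item[(a)] the numbers $J_1,\ldots,J_k$ are rational, and
\item[(b)] for each prime $v$ not invertible in $\Rc$, the system $z_j\cdot h=\operatorname{ord}_v(J_j)$, $j\in[k]$, has a solution $h\in\Zb_{\geq0}^E$.
\end{itemize}
Only primes dividing a numerator or denominator of some $J_j$ need to be checked.
\end{corollary}

\begin{proof}
The $J_j$ are unchanged by scalings.
If a scaling $T_1$ of $T$ has entries in $\Rc$, then (a) holds, and $h=\operatorname{ord}_v(T_1)$ solves (b).

Conversely, choose a solution $h_v$ of the system for each prime $v$, with $h_v=0$ when all right-hand sides vanish.
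If $v$ is not invertible in $\Rc$, take it nonnegative.
If $v$ is invertible, an integer solution exists because $\Lambda_E$ is a direct summand of $\Zb^E$.
The vector $T_0(e)=\prod_vv^{h_v(e)}$ has entries in $\Rc$, and $T_0^{z_j}=|J_j|$.
If $\Fi=\Rb$, Lemma~\ref{lem-torus} shows that $T_0/|T|$ is a positive scaling vector, so $\sgn(T)\,T_0$ is a scaling of $T$.
If $\Fi=\Cb$, use the direct summand property again to find $\epsilon\in\{\pm1\}^E$ with $\epsilon^{z_j}=\sgn J_j$.
By Lemma~\ref{lem-torus}, $\epsilon T_0$ is a scaling of $T$.
In both cases Theorem~\ref{thm-int} applies.
\end{proof}

\begin{remark}
In \cite{BADJV}, a real decomposition is called \emph{discretizable} if it is equivalent to one with entries in $\rho\Zb$ for some real $\rho$.
In that case $\rho^3\in\Qb$ by \eqref{eq-PD}, and the scaling $(\rho^{-1},\rho^{-1},\rho^2)$ makes the entries rational.
So discretizability is the case $\Rc=\Qb$.
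For a real decomposition with a factor of rank one, it is therefore equivalent to condition (a) alone.
\end{remark}

\section{Hard instances}\label{sec-hard}

We now show that graph isomorphism cannot be avoided in Theorem~\ref{thm-main}.
Incidence matrices were used for the analogous purpose for linear codes by Petrank and Roth \cite{PR}.
Let $\omega$ be the exponent of matrix multiplication over $\Fi$.
It depends only on the characteristic, and for each $\kappa>\omega$ the rank of $\Phi_{b,b,b}$ is less than $b^\kappa$ for all large $b$ \cite[Chapter~15]{BCS}.

\begin{theorem}\label{thm-hard}
Let $\Fi$ be $\Rb$, $\Cb$ or a fixed finite field.
Graph isomorphism reduces in polynomial time to equivalence of decompositions, restricted to either of the following classes:
\begin{itemize}
\item[(a)] decompositions of $\Phi_{m,1,2}$ of minimal length $2m$, with entries in $\{0,\pm1\}$, whose family $(U_r)$ has clustering number one;
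\item[(b)] $F$-PDs of $\Phi_{N,N,N}$ with $F\leq N^\kappa$, for any fixed $\kappa>\omega$.
\end{itemize}
Hence, over $\Rb$ and over each fixed finite field, equivalence of decompositions is polynomial-time equivalent to graph isomorphism.
\end{theorem}

\begin{proof}
Associate with a decomposition the digraph $\Delta(\Dc)$ on $[F]$ that has an arc $r\to t$ when $T(r,t,t)\neq0$.
Loops are allowed.
Equivalent decompositions have isomorphic digraphs.

(a) It suffices to treat pairs of connected graphs with the same number of vertices and the same positive number of edges.
Let $\mathsf H$ be such a graph, and index its vertices and edges together by $[m]$.
Let $Y$ be the $m\times m$ matrix with $Y(v,e)=1$ when the vertex $v$ lies on the edge $e$, and with zeros elsewhere.
Then $Y^2=0$.
Put $M_1=I_m$ and $M_2=I_m+Y$, so that $M_2^{-1}=I_m-Y$.
With $\mathbf e_i$ denoting unit column vectors, define $\Dc(\mathsf H)$ by
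\[
U_{(j,i)}=\mathbf e_i^\top M_j,\qquad V_{(j,i)}=\mathbf e_j,\qquad W_{(j,i)}=M_j^{-1}\mathbf e_i\mathbf e_j^\top
\]
for $j\in\{1,2\}$ and $i\in[m]$.
For fixed $j$, the corresponding terms of \eqref{eq-PD} sum to $AB\mathbf e_j\mathbf e_j^\top$.
So $\Dc(\mathsf H)$ is a $2m$-PD of $\Phi_{m,1,2}$.
Its length is minimal, because the $W_r$ of any decomposition span a space of dimension $2m$.

Suppose that two complementary subspaces cover the $U_r$.
They contain all unit vectors between them, so they are coordinate subspaces.
Row $v$ of $M_2$ forces $v$ and all its incident edges into the same subspace.
As $\mathsf H$ is connected, one of the subspaces is zero.
Thus the clustering number is one.

An isomorphism of graphs conjugates $Y$ by a permutation matrix $P$.
The trace transformation $(P,1,I_2)$, followed by a permutation of the terms, then maps one decomposition to the other.
Conversely,
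\[
T\big((j,i),(k,h),(k,h)\big)=(M_jM_k^{-1})(i,h).
\]
The arcs of $\Delta(\Dc(\mathsf H))$ whose reverse is absent are therefore exactly the arcs $(j,v)\to(3-j,e)$ with $v\in e$.
They form two disjoint copies of the vertex--edge incidence digraph of $\mathsf H$.
So $\Delta(\Dc(\mathsf H))$ determines $\mathsf H$ up to isomorphism.

(b) Taking Kronecker products of the factors, over all pairs of terms, turns decompositions $\Dc$ and $\Dc_0$ of two matrix multiplication tensors into a decomposition $\Dc\otimes\Dc_0$ whose format is the product of the formats.
This operation respects equivalence, and the trace arrays multiply.
Hence $\Delta(\Dc\otimes\Dc_0)$ is the direct product $\Delta(\Dc)\times\Delta(\Dc_0)$.

We may assume that $\kappa$ is rational.
Fix $b$, nonzero in $\Fi$, and a decomposition $\mathcal B$ of $\Phi_{b,b,b}$ over the prime field with $F_b<b^\kappa$ terms.
Substituting matrix units in \eqref{eq-PD} gives $\sum_rT(r,r,r)=mpn$ for any decomposition of $\Phi_{m,p,n}$.
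Since $b^3\neq0$, the digraph $\Delta(\mathcal B)$ has a loop.
The same is true of the standard $4m^2$-term decomposition $\mathcal S$ of $\Phi_{2,2m,m}$, for which $T(r,r,r)=1$.

Let $k=O(\log m)$ be the least integer with $(b^\kappa/F_b)^k\geq8m^3$, and put $\Dc_0=\mathcal S\otimes\mathcal B^{\otimes k}$.
Then $\Dc(\mathsf H)\otimes\Dc_0$ is a decomposition of $\Phi_{N,N,N}$ with $N=2mb^k$.
It has $8m^3F_b^k\leq N^\kappa$ terms and is computable in polynomial time.
Isomorphic graphs give equivalent decompositions.
Conversely, if the decompositions built from $\mathsf H$ and $\mathsf H'$ are equivalent, then
\[
\Delta(\Dc(\mathsf H))\times\Delta(\Dc_0)\cong\Delta(\Dc(\mathsf H'))\times\Delta(\Dc_0).
\]
By a theorem of Lov\'asz \cite{Lov}, a finite digraph with a loop can be cancelled from direct products of finite digraphs.
As $\Delta(\Dc_0)$ has a loop, we get $\Delta(\Dc(\mathsf H))\cong\Delta(\Dc(\mathsf H'))$.
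Part (a) now gives $\mathsf H\cong\mathsf H'$.

The last assertion follows from Theorem~\ref{thm-main}(b).
\end{proof}

\section{Conclusions}

The trace array removes the changes of bases from the equivalence problem and leaves only permutations and scalings.
For exactly given input, this yields a quasi-polynomial equivalence test over $\Rb$, $\Cb$ and all finite fields, without structural assumptions.
Over $\Rb$ and fixed finite fields, the problem has the same complexity as graph isomorphism, up to polynomial-time reductions.
The array also characterizes the real and complex decompositions that are equivalent to integer ones.

Several questions remain.
We do not know whether the problem reduces to graph isomorphism over $\Cb$, or when the finite field is part of the input.
We have not studied floating-point input, for which the support of the array must be decided with a tolerance, and we report no experiments.
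Finally, Corollary~\ref{cor-int} involves integer programs, for which we claim no polynomial bound, and it does not decide whether the entries can be brought into a prescribed finite set such as $\{0,\pm1\}$.

\begin{thebibliography}{99}

\bibitem{Bab16} L.~Babai, Graph isomorphism in quasipolynomial time, Proc.\ STOC 2016, 684--697.

\bibitem{BOS} M.~Bardet, A.~Otmani, M.~Saeed-Taha, Permutation code equivalence is not harder than graph isomorphism when hulls are trivial, Proc.\ ISIT 2019.

\bibitem{BADJV} G.~O.~Berger, P.-A.~Absil, L.~De Lathauwer, R.~M.~Jungers, M.~Van Barel, Equivalent polyadic decompositions of matrix multiplication tensors, J.\ Comput.\ Appl.\ Math.\ 406 (2022) 113941; arXiv:1902.03950.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi, Algebraic Complexity Theory, Springer, 1997.

\bibitem{BDMWW} P.~B\"urgisser, M.~L.~Do\u{g}an, V.~Makam, M.~Walter, A.~Wigderson, Polynomial time algorithms in invariant theory for torus actions, Proc.\ CCC 2021; arXiv:2102.07727.

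\bibitem{CR} A.~R.~Curtis, J.~K.~Reid, On the automatic scaling of matrices for Gaussian elimination, J.\ Inst.\ Math.\ Appl.\ 10 (1972) 118--124.

\bibitem{Ge} G.~Ge, Algorithms related to multiplicative representations of algebraic numbers, Ph.D.\ thesis, University of California, Berkeley, 1993.

\bibitem{deGa} H.~F.~de Groote, On varieties of optimal algorithms for the computation of bilinear mappings I, Theoret.\ Comput.\ Sci.\ 7 (1978) 1--24.

\bibitem{deGb} H.~F.~de Groote, On varieties of optimal algorithms for the computation of bilinear mappings II, Theoret.\ Comput.\ Sci.\ 7 (1978) 127--148.

\bibitem{HJ} M.~Hajiaghayi, M.~JafariRaviz, Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions, arXiv:2611.01399.

\bibitem{Hel} H.~A.~Helfgott, Isomorphismes de graphes en temps quasi-polynomial, S\'eminaire Bourbaki, exp.\ 1125, Ast\'erisque 407 (2019); English version with J.~Bajpai and D.~Dona, arXiv:1710.04574.

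\bibitem{HKS} M.~J.~H.~Heule, M.~Kauers, M.~Seidl, New ways to multiply $3\times3$-matrices, J.\ Symbolic Comput.\ 104 (2021) 899--916.

\bibitem{JM} R.~W.~Johnson, A.~M.~McLoughlin, Noncommutative bilinear algorithms for $3\times3$ matrix multiplication, SIAM J.\ Comput.\ 15 (1986) 595--603.

\bibitem{KB} R.~Kannan, A.~Bachem, Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix, SIAM J.\ Comput.\ 8 (1979) 499--507.

\bibitem{KM} M.~Kauers, J.~Moosbauer, A normal form for matrix multiplication schemes, arXiv:2206.00550.

\bibitem{LS} H.~W.~Lenstra, Jr., A.~Silverberg, Algorithms for commutative algebras over the rationals, Found.\ Comput.\ Math.\ 18 (2018) 159--180.

\bibitem{Lov} L.~Lov\'asz, Operations with structures, Acta Math.\ Acad.\ Sci.\ Hungar.\ 18 (1967) 321--328.

\bibitem{McK} B.~D.~McKay, Hadamard equivalence via graph isomorphism, Discrete Math.\ 27 (1979) 213--214.

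\bibitem{MSY} Y.~Moran, O.~Schwartz, S.~Yuan, Complex to rational fast matrix multiplication, arXiv:2602.13171.

\bibitem{OV} P.~R.~J.~\"Osterg{\aa}rd, T.~Valtonen, Equivalence of complex Hadamard matrices, arXiv:2609.21653.

\bibitem{Per} A.~I.~Perminov, So many ways to multiply $3\times3$ matrices: a large dataset of rank-23 schemes, arXiv:2611.31155.

\bibitem{PR} E.~Petrank, R.~M.~Roth, Is code equivalence easy to decide?, IEEE Trans.\ Inform.\ Theory 43 (1997) 1602--1604.

\bibitem{PH} S.~C.~Pohlig, M.~E.~Hellman, An improved algorithm for computing logarithms over $GF(p)$ and its cryptographic significance, IEEE Trans.\ Inform.\ Theory 24 (1978) 106--110.

\bibitem{Rei} I.~Reiner, Maximal Orders, Academic Press, 1975.

\bibitem{Str69} V.~Strassen, Gaussian elimination is not optimal, Numer.\ Math.\ 13 (1969) 354--356.

\bibitem{Tic} P.~Tichavsk\'y, Characterization of decomposition of matrix multiplication tensors, arXiv:2104.05323.

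\bibitem{GI1} Deterministic graph isomorphism in $n^{o(\log n)}$ time, preprint, arXiv:2612.39483.

\bibitem{GI2} Graph isomorphism in $2^{o(\log^2n)}$ time via common extensions of local bijections, preprint, arXiv:2612.35979.

\end{thebibliography}

\end{document}
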